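# How Much Can an Adversary Decrease Rademacher Complexity?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yin, Ramchandran and Bartlett proved that, on every sample, an $\ell_\infty$ attack cannot lower the Rademacher complexity of linear classifiers with $\|\mathbf w\|_p\le W$. We ask whether this is a fact about linearity or about the attack. Placing the same constraint on the gradient of an arbitrary ReLU network, we find that the attack can lower the complexity, and we determine by how much. In dimension $d$, the largest possible decrease is by a factor $\Theta(d^{1/p})$. On $n$ points it is at most polylogarithmic in $n$, whatever the dimension. For $p=2$ it is $O(\sqrt{\log n})$, which is optimal up to $\sqrt{\log\log n}$. For a general symmetric convex perturbation set in dimension $d\ge5$, the decrease is bounded if and only if the set has a vertex. This follows from a formula for the worst-case adversarial complexity that holds, up to universal constants, for all such sets and all norms.

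## 1 Introduction

Robust generalization is widely regarded as harder than natural generalization [20]. One of the cleanest results supporting this view is due to Yin, Ramchandran and Bartlett [22]. For a norm-bounded linear class $\mathcal F$ and its class $\widetilde{\mathcal F}$ of worst-case margins under an $\ell_\infty$ attack, they proved that
$$\mathfrak R_{\mathcal S}(\widetilde{\mathcal F})\ \ge\ \mathfrak R_{\mathcal S}(\mathcal F)\qquad\text{for every sample }\mathcal S. \tag{1}$$
Unusually, (1) compares the two complexities themselves, and not just bounds on them. No such comparison is given in [22] for neural networks, where the lower bound is inherited from a linear subclass.

There is a reason to doubt (1) for nonlinear models. A minimum over a ball erases narrow peaks, and narrow peaks are how a flexible model fits random signs. The attack might therefore act as a regularizer. We test this on the largest class that extends the linear one, replacing $\|\mathbf w\|_p\le W$ by $\|\nabla f\|_p\le W$.

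### 1.1 Our Contributions

- For $\ell_\infty$ attacks, (1) holds on every sample up to a factor $O(d^{1/p})$. It also holds up to a dimension-free factor, which is $O((\log n)^{1/p})$ for $p\ge2$ and $O((\log n)^{1+1/p})$ for $p<2$.
- This loss does occur. On a fine regular grid, an $\ell_\infty$ attack divides the complexity by order $d^{1/p}$. For $p\ge 2$, grids also show that the dimension-free factor is optimal up to $(\log\log n)^{1/p}$.
- For general attacks, (1) survives up to a constant exactly when the perturbation set has a vertex. We also determine the worst-case adversarial complexity. In particular, $\ell_1$ attacks lose at most a factor $18$, while every $\ell_r$ attack with $1<r<\infty$ can lose a power of $n$.

### 1.2 Notation

Throughout, $p,q\in[1,\infty]$ and $1/p+1/q=1$. The letters $c,C$ denote positive universal constants that may change from line to line. We write $\odot$ for the coordinatewise product, $v_+$ for the positive part, and $B_r$ for the unit $\ell_r$ ball. A general norm $\|\cdot\|$ on $\mathbb R^d$ has unit ball $Q$ and dual norm $\|\cdot\|_*$. A compact convex set $K$ has volume $|K|$, polar $K^\circ$ and support function $h_K(u)=\max_{z\in K}\langle u,z\rangle$.

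### 1.3 Organization

Section 2 reviews earlier work and Section 3 gives the setup. Section 4 treats $\ell_\infty$ attacks, Section 5 treats general attacks, and Section 6 concludes. Proofs are in the appendices.

## 2 Related Work

The closest results are the following.

- Inequality (1) is from [22], and Awasthi, Frank and Mohri [2] extended it to all $\ell_r$ attacks. Both proofs use the closed form of the optimal attack on a linear classifier, and the conclusion does not depend on $r$. In our setting it does.
- More et al. [17] study Lipschitz classes under Euclidean attacks. They observe that a maximum over a ball preserves the Lipschitz constant, and deduce that the robust complexity is at most a constant times the natural one, hence $O(n^{-1/d})$. The upper bound in Theorem 2 is the same observation. Our subject is the reverse inequality. We also show that the rate $n^{-1/d}$ is not tight for the class of worst-case margins.

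**Adversarially robust generalization.** Upper bounds on adversarial Rademacher complexity, for exact or surrogate losses, appear in [2, 6, 11, 21]. Cullina, Bhagoji and Mittal [7] compare adversarial and ordinary VC dimension and show that either can be larger.

**Regularization by optimization.** Natural complexity bounds for Lipschitz classifiers go back to von Luxburg and Bousquet [14]. The regularity gained by enlarging a set by a ball is used by Jog [9] and by Bungert, García Trillos and Murray [5]. A related effect accelerates empirical optimal transport with smooth costs [15].

**Techniques.** We borrow the splitting of a Rademacher sum into large and small terms [16], the dyadic estimate for almost additive maps [10], and the use of a Poisson equation in random matching [1]. Comparing caps with Macbeath regions is classical in convex geometry [3]. To keep our constants universal we use the logarithmic Laplace transform, following Klartag [12].

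## 3 Problem Setup

For a sample $\mathcal S=\{(x_i,y_i)\}_{i=1}^n$ in $\mathbb R^d\times\{\pm1\}$ and independent uniform signs $\sigma_i$, let
$$\mathfrak R_{\mathcal S}(\mathcal H)=\frac1n\,\mathbb E\sup_{h\in\mathcal H}\sum_{i=1}^n\sigma_i h(x_i,y_i).$$
The *perturbation set* $K\subset\mathbb R^d$ is compact, convex and symmetric about the origin. The adversarial version of a class $\mathcal F$ is
$$\widetilde{\mathcal F}=\Big\{(x,y)\mapsto\min_{z\in K}\,y f(x+z):f\in\mathcal F\Big\}.$$
Its complexity controls the robust generalization gap for bounded, nonincreasing Lipschitz losses [22]. For linear classes, it satisfies the following bounds.

**Theorem 1** ([22]). *Let $\mathcal L=\{x\mapsto\langle \mathbf w,x\rangle:\|\mathbf w\|_p\le W\}$ and $K=\epsilon B_\infty$. Then*
$$\max\Big\{\mathfrak R_{\mathcal S}(\mathcal L),\ c\,\epsilon W\frac{d^{1/q}}{\sqrt n}\Big\}\le\mathfrak R_{\mathcal S}(\widetilde{\mathcal L})\le\mathfrak R_{\mathcal S}(\mathcal L)+\epsilon W\frac{d^{1/q}}{\sqrt n}.$$

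From now on,
$$\mathcal F=\{f:\mathbb R^d\to\mathbb R\ :\ f(0)=0,\ |f(x)-f(x')|\le W\|x-x'\|\}.$$
For $\|\cdot\|=\|\cdot\|_q$, the constraint says that $\|\nabla f\|_p\le W$ almost everywhere, and the linear members of $\mathcal F$ form $\mathcal L$.

Neither complexity changes if we keep only the ReLU networks in $\mathcal F$, with biases and of any size. Indeed, let $\|\cdot\|'\le\|\cdot\|$ be a polyhedral norm close to $\|\cdot\|$. Finite minima of the functions $f(a)+W\|x-a\|'$ are $W$-Lipschitz ReLU networks, and they approximate $f$ uniformly on compact sets.

## 4 $\ell_\infty$ Attacks

In this section $K=\epsilon B_\infty$ and $\|\cdot\|=\|\cdot\|_q$.

### 4.1 Comparison of Rademacher Complexities

**Theorem 2 (Main Result 1).** *Let*
$$A=\begin{cases}\min\{d^{1/p},\ (\log 2n)^{1/p}\}&p\ge2,\\ \min\{d^{1/p},\ (\log 2n)^{1+1/p}\}&p<2.\end{cases}$$
*For every $\epsilon\ge0$ and every sample $\mathcal S$ of size $n$,*
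$$c\max\Big\{\frac{\mathfrak R_{\mathcal S}(\mathcal F)}{A},\ \epsilon W\frac{d^{1/q}}{\sqrt n}\Big\}\le\mathfrak R_{\mathcal S}(\widetilde{\mathcal F})\le2\,\mathfrak R_{\mathcal S}(\mathcal F)+\epsilon W\frac{d^{1/q}}{\sqrt n}.$$

The proof is in Appendix A. Up to constants, the only change from Theorem 1 is the factor $A$.

The idea is that, against a function monotone in every coordinate, the adversary always moves to the same corner of the cube. The attack then merely translates the function. Adding a steep linear function makes every $f\in\mathcal F$ monotone, at a cost of order $d^{1/p}$ in the Lipschitz constant. To remove the dimension, we choose the corner at random. Two sample points can then be comparable in the coordinatewise order only if they differ in $O(\log n)$ coordinates.

### 4.2 An Attack Can Decrease the Complexity

**Theorem 3 (Main Result 2).** *Let $0<\epsilon\le1$, and let $m,L$ be integers with $9\le m\le d$, $L\ge m^2/\epsilon$ and $n:=L^m\ge d^4$. Let $\mathcal S$ be the grid $\{\frac1L,\frac2L,\dots,1\}^m\times\{0\}^{d-m}$, with any labels. Then*
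$$\mathfrak R_{\mathcal S}(\widetilde{\mathcal F})\le C\,m^{-1/p}\,\mathfrak R_{\mathcal S}(\mathcal F).$$

The proof is in Appendix B. Taking $m=d$ and combining with Theorem 2 gives
$$\sup_{\mathcal S,\,\epsilon}\ \frac{\mathfrak R_{\mathcal S}(\mathcal F)}{\mathfrak R_{\mathcal S}(\widetilde{\mathcal F})}=\Theta(d^{1/p}).$$
(For $d<9$, take $\epsilon=0$.) The dimension thus enters twice, with conjugate exponents. The attack adds a term proportional to $d^{1/q}$, and it can divide the natural term by $d^{1/p}$. The choice $p=1$ removes the first effect and maximizes the second.

Taking $\epsilon=1$ and $L=m^2$ gives $m=\Theta(\log n/\log\log n)$. For $p\ge2$, the dimension-free factor in Theorem 2 is therefore optimal up to $(\log\log n)^{1/p}$, even when $d$ is as large as $n^{1/4}$.

## 5 General Attacks

We now allow any norm and any perturbation set.

### 5.1 Vertices

Call $z\in K$ a *vertex* if some $u\in\mathbb R^d$ satisfies
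$$\langle u,z-z'\rangle\ge\|z-z'\|\qquad\text{for all }z'\in K. \tag{2}$$
Equivalently, the normal cone at $z$ has nonempty interior.

**Theorem 4 (Main Result 3).** *If (2) holds, then every sample satisfies*
$$\mathfrak R_{\mathcal S}(\widetilde{\mathcal F})\ge\frac{\mathfrak R_{\mathcal S}(\mathcal F)}{6(1+\|u\|_*)}.$$
*If $d\ge5$ and $K$ has no vertex, then $\inf_{\mathcal S}\mathfrak R_{\mathcal S}(\widetilde{\mathcal F})/\mathfrak R_{\mathcal S}(\mathcal F)=0$.*

The proof is in Appendix C.3. For $K=\epsilon B_1$ and any $\ell_q$ norm, (2) holds with $z=\epsilon e_1$ and $u=2e_1$. So $\ell_1$ attacks satisfy (1) up to a factor $18$.

### 5.2 Worst-Case Complexity

For $\|u\|_*=1$ and $\delta>0$, define
$$\operatorname{Cap}(u,\delta)=\{x\in K+\delta Q:\langle u,x\rangle\ge h_K(u)\},\qquad V(\delta)=\min_{\|u\|_*=1}\frac{|\operatorname{Cap}(u,\delta)|}{|Q|}.$$
The function $V$ is continuous and strictly increasing, and $V(0+)=0$. Every cap contains half of a translate of $\delta Q$, so $V(\delta)\ge\delta^d/2$. For $n\ge2$, let $\delta_n\in(0,1]$ solve $V(\delta_n)=1/n$.

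**Theorem 5 (Main Result 4).** *Let $d\ge5$, $n\ge 2$ and $K\subseteq Q$. Then*
$$c\,W\delta_n\le\sup_{\mathcal S}\mathfrak R_{\mathcal S}(\widetilde{\mathcal F})\le C\,W\delta_n,$$
*where the supremum is over samples of $n$ points in $Q$. The constants do not depend on $d$, $K$ or the norm.*

The proof is in Appendix C.2. The case $K=\{0\}$ recovers the natural rate $Wn^{-1/d}$.

**Corollary 1.** *In the setting of Theorem 5, let $K=\epsilon B_r$ with $\epsilon>0$.*

1. *If $1<r<\infty$ and $\beta=\min\{r,2\}$, the worst-case complexity is of order $Wn^{-\beta/(d-1+\beta)}$, with constants depending on $d,r,\epsilon$ and the norm.*
2. *If $r=\infty$ and $\|\cdot\|=\|\cdot\|_q$, it is of order $Wn^{-1/d}$, with universal constants.*

The proof is in Appendix C.4. The first rate is polynomially smaller than the natural one. The second shows that the decrease in Theorem 3 cannot be detected by comparing worst-case bounds.

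## 6 Conclusions

For Lipschitz networks, whether an attack can substantially decrease Rademacher complexity depends on the shape of the perturbation set. A vertex limits the decrease, and without a vertex it is unbounded. For the cube, the extremal factor is $\Theta(d^{1/p})$.

Our dimension-free bounds leave a gap of $(\log\log n)^{1/p}$ for $p\ge2$, and a further factor $\log n$ for $p<2$. We have not treated networks with a fixed architecture.

## A Proof of Theorem 2

By homogeneity, we take $W=1$ in all proofs.

### A.1 Removing the Labels

This subsection applies to any $K$ and any norm. Put
$$\mathcal G=\Big\{x\mapsto\max_{z\in K}f(x+z):f\in\mathcal F\Big\},\qquad r_K=\max_{z\in K}\|z\|,\qquad a_n=\frac1n\mathbb E\Big|\sum_i\sigma_i\Big|.$$
Khintchine's inequality gives $(2n)^{-1/2}\le a_n\le n^{-1/2}$. For $z\in K$, let $\mathcal M_z$ consist of those $f\in\mathcal F$ that, for every $x$, attain their maximum over $x-z+K$ at $x$.

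**Lemma 1.** *For every sample:*

1. $\frac12\mathfrak R_{\mathcal S}(\mathcal G)\le\mathfrak R_{\mathcal S}(\widetilde{\mathcal F})\le2\mathfrak R_{\mathcal S}(\mathcal G)$.
2. $\frac12r_Ka_n\le\mathfrak R_{\mathcal S}(\mathcal G)\le\mathfrak R_{\mathcal S}(\mathcal F)+\frac12r_Ka_n$.
3. $\mathfrak R_{\mathcal S}(\mathcal M_z)\le6\,\mathfrak R_{\mathcal S}(\widetilde{\mathcal F})$.

*Proof.* (1) Since $\mathcal F=-\mathcal F$, the restriction of $\widetilde{\mathcal F}$ to the points of either label is $-\mathcal G$. The unnormalized Rademacher average over the whole sample lies between the maximum and the sum of the averages over the two parts. Apply this to both classes.

(2) Each $g\in\mathcal G$ is 1-Lipschitz and has $0\le g(0)\le r_K$, which gives the upper bound. For the lower bound, choose $u$ with $\|u\|_*=1$ and $h_K(u)=r_K$. Then $\mathcal G$ contains $0$ and $r_K\pm\langle u,\cdot\rangle$, so the supremum is at least $r_K(\sum_i\sigma_i)_+$.

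(3) If $f\in\mathcal M_z$, then $f(\cdot-z)-f(-z)$ belongs to $\mathcal F$, and its maximum over $x+K$ is $f(x)-f(-z)$. Since $|f(-z)|\le r_K$,
$$\mathfrak R_{\mathcal S}(\mathcal M_z)\le\mathfrak R_{\mathcal S}(\mathcal G)+r_Ka_n\le3\mathfrak R_{\mathcal S}(\mathcal G)\le6\mathfrak R_{\mathcal S}(\widetilde{\mathcal F}).\qquad\square$$

In Theorem 2 we have $r_K=\epsilon d^{1/q}$. Parts 1 and 2 therefore prove everything except the bound involving $A$.

### A.2 Reduction to a Potential

Let $X=\{0,x_1,\dots,x_n\}$. For $s\in\{\pm1\}^d$, put
$$D(x,x')=\|(s\odot(x-x'))_+\|_q.$$
This function satisfies the triangle inequality. As a function of $x$, it is 1-Lipschitz and nondecreasing in each $s_jx_j$.

**Lemma 2.** *Suppose that $\tau:X\to\mathbb R$ satisfies $\tau(0)=0$ and*
$$\|x-x'\|_q+\tau(x)-\tau(x')\le A'D(x,x')\qquad(x,x'\in X). \tag{3}$$
*Then $\mathfrak R_{\mathcal S}(\mathcal F)\le6A'\,\mathfrak R_{\mathcal S}(\widetilde{\mathcal F})$.*

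*Proof.* For $f\in\mathcal F$, the function $g=(f+\tau)/A'$ satisfies $g(x)-g(x')\le D(x,x')$ on $X$. It therefore agrees on $X$ with $x\mapsto\min_{a\in X}\{g(a)+D(x,a)\}$. This extension is 1-Lipschitz, vanishes at $0$, and is nondecreasing in each $s_jx_j$, so it belongs to $\mathcal M_{\epsilon s}$. Adding the fixed function $\tau$ does not change Rademacher complexity. Hence $\mathfrak R_{\mathcal S}(\mathcal F)\le A'\mathfrak R_{\mathcal S}(\mathcal M_{\epsilon s})$, and Lemma 1 applies. $\square$

For a vector $v$ with at most $k$ nonzero coordinates,
$$\|v\|_q+\sum_jv_j\le2\|v_+\|_1\le2k^{1/p}\|v_+\|_q. \tag{4}$$
Taking $k=d$ shows that $\tau(x)=\langle s,x\rangle$ satisfies (3) with $A'=2d^{1/p}$, for any $s$. It remains to prove the dimension-free bounds.

### A.3 A Random Corner

Let $k=\lceil8\log(12(n+1)^2)\rceil$. We may assume $k<d$, since otherwise the preceding bound suffices. For each ordered pair $x,x'\in X$, sort the coordinates by decreasing $|x_j-x'_j|$, breaking ties by index. Let $T=T(x,x')$ be the first $k$ coordinates, and write $v=s\odot(x-x')$.

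**Lemma 3.** *There is an $s$ such that, for all pairs,*
$$\|v_{T^c}\|_q\le4D(x,x'), \tag{5}$$
*and, if $q\le2$,*
$$\Big|\sum_{j\notin T}v_j\Big|\le4k^{1/p}D(x,x'). \tag{6}$$

*Proof.* Choose $s$ uniformly at random. The sorted order does not depend on $s$. For each pair, we require that:

- for every $\ell$ with $k\le\ell\le|\operatorname{supp}v|$, at least a quarter of the first $\ell$ coordinates of $v$ are positive;
- $|\sum_{j\notin T}v_j|\le\sqrt k\,\|v_{T^c}\|_2$.

By Hoeffding's inequality, a given pair fails with probability at most $\sum_{\ell\ge k}e^{-\ell/8}+2e^{-k/2}\le11e^{-k/8}$. A union bound gives an $s$ that works for all pairs.

Let $t_0$ be the $k$-th largest $|v_j|$. For $0\le t<t_0$, the first requirement gives
$$\#\{j:|v_j|>t\}\le4\,\#\{j:v_j>t\}.$$
Hence $\|\min(|v|,t_0)\|_q\le4\|v_+\|_q$. This proves (5), and also $k^{1/q}t_0\le4D(x,x')$. If $q\le2$, then
$$\|v_{T^c}\|_2^2\le t_0^{2-q}\|v_{T^c}\|_q^q\le k^{1-2/q}\,(4D(x,x'))^2,$$
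and the second requirement gives (6). $\square$

Fix this $s$, and set $\Phi(x,x')=\sum_{j\in T}v_j$. By (4) and (5),
$$\|x-x'\|_q+\Phi(x,x')\le6k^{1/p}D(x,x'). \tag{7}$$

**The case $p\ge2$.** By (6) and (7), the potential $\tau(x)=\langle s,x\rangle$ satisfies (3) with $A'=10k^{1/p}$.

**The case $p<2$.** Here we construct a nonlinear potential. Given $x,x',x''\in X$, let $U$ be the union of $T(x,x')$, $T(x',x'')$ and $T(x,x'')$. The sums $\sum_{j\in U}v_j$ for the first two pairs add up exactly to the sum for the third. For each pair, $|U\setminus T|\le2k$. By (5) and Hölder's inequality, its sum therefore differs from $\Phi$ by at most $8k^{1/p}D$. Using the triangle inequality for $D$, we obtain
$$|\Phi(x,x'')-\Phi(x,x')-\Phi(x',x'')|\le16k^{1/p}\big(D(x,x')+D(x',x'')\big).$$
For a walk $w_0,\dots,w_\ell$ in $X$ with $\ell\le2^J$, bisection and induction on $J$ give
$$\Big|\Phi(w_0,w_\ell)-\sum_{i=1}^\ell\Phi(w_{i-1},w_i)\Big|\le16Jk^{1/p}\sum_{i=1}^\ell D(w_{i-1},w_i).$$

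Take $J=\lceil\log_2(n+1)\rceil$ and $A'=(6+16J)k^{1/p}$. Since $\Phi(w_0,w_0)=0$, summing (7) around any simple cycle yields
$$\sum_i\|w_{i-1}-w_i\|_q\le A'\sum_iD(w_{i-1},w_i).$$
Thus the complete directed graph on $X$ with weights $A'D(x,x')-\|x-x'\|_q$ has no negative cycle. Let $\tau(x)$ be the least weight of a walk from $x$ to $0$. Then $\tau(0)=0$ and (3) holds.

Since $k,J\le C\log2n$, Lemma 2 completes the proof in both cases. $\square$

## B Proof of Theorem 3

The grid points and the origin are $1/L$-separated. The values $\sigma_i/(2L)$ on the grid and $0$ at the origin therefore extend to a member of $\mathcal F$, and $\mathfrak R_{\mathcal S}(\mathcal F)\ge1/(2L)$. By Lemma 1, it suffices to show that
$$\mathfrak R_{\mathcal S}(\mathcal G)\le Cm^{-1/p}/L.$$
Identify the grid with the discrete torus $\mathbb Z_L^m$. Let $P$ average over the $2m$ neighbors of a point, and let $\operatorname{avg}$ denote the mean over the grid.

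**Step 1: functions in $\mathcal G$ have small increments on average.** Fix $g\in\mathcal G$ and restrict it to $[0,1]^m\times\{0\}$. Suppose that $x$ lies between $x'$ and $x''$ on an axis-parallel segment of length at most $2\epsilon$. Then $x+K\subseteq(x'+K)\cup(x''+K)$, so $g(x)\le\max\{g(x'),g(x'')\}$. On such a segment, $g$ is therefore first nonincreasing and then nondecreasing. Its variation there is the sum of its endpoint values minus twice its minimum.

For $w\in[0,1]^{m-1}$, let $\mathrm{TV}_j(w)$ be the variation of $g$ on the unit segment in direction $j$ whose other coordinates are $w$. Cut this segment into $\lceil1/(2\epsilon)\rceil\le1/\epsilon$ equal pieces. The formula above shows that $\mathrm{TV}_j$ is $(4/\epsilon)$-Lipschitz. Also,
$$\frac1m\sum_{j=1}^m\int \mathrm{TV}_j(w)\,dw=\frac1m\int_{[0,1]^m}\|\nabla g\|_1\le m^{1/q-1}=m^{-1/p}.$$
Grid cells have diameter at most $m/L$. The mean variation over grid lines is thus at most $m^{-1/p}+4m/(\epsilon L)\le5m^{-1/p}$.

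Each grid line is a cycle of $L$ torus edges. The absolute increments of $g$ around this cycle sum to at most twice the variation. Therefore $\Delta=g-Pg$ satisfies
$$\operatorname{avg}|\Delta|\le10m^{-1/p}/L. \tag{8}$$
In addition, $|\Delta|\le b$, where $b(x)$ is the mean distance in $\mathbb R^d$ from $x$ to its torus neighbors. The function $b$ does not depend on $g$, and $\operatorname{avg}b\le2/L$.

**Step 2: a Poisson equation for the signs.** Put $\lambda=L^{-2}$ and $\varphi=((1+\lambda)I-P)^{-1}\sigma$. We claim that, at every grid point,
$$\mathbb E(\varphi(x)-\sigma(x))^2\le C/m. \tag{9}$$
The eigenvalues of $P$ are $\mu(\theta)=\frac1m\sum_j\cos\theta_j$, for $\theta\in\frac{2\pi}L\mathbb Z_L^m$. For uniform $\theta$, translation invariance shows that the left side of (9) equals
$$\mathbb E_\theta\frac{(\mu-\lambda)^2}{(1+\lambda-\mu)^2}\le\big(\mathbb E_\theta(\mu-\lambda)^4\big)^{1/2}\big(\mathbb E_\theta(1+\lambda-\mu)^{-4}\big)^{1/2}.$$
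The cosines are independent, centered and bounded, so the first factor is at most $C/m$.

For the second factor, obtain $\theta'$ by adding to $\theta$ an independent uniform point of $[-\pi/L,\pi/L]^m$. Then $\theta'$ is uniform on the continuous torus. Since $1-\cos(a+a')\le2(1-\cos a)+2(1-\cos a')$,
$$1-\mu(\theta')\le10\,(1+\lambda-\mu(\theta)).$$
By Jensen's inequality over the 9-element subsets of coordinates, $\mathbb E(1-\mu(\theta'))^{-4}$ is at most its value for $m=9$. That value is finite, because $\|\theta'\|_2^{-8}$ is locally integrable in $\mathbb R^9$. This proves (9).

It follows that $\mathbb E|\varphi(x)|\le C$. Since $(|\varphi|-2)_+\le(\varphi-\sigma)^2$, it also follows that $\mathbb E(|\varphi(x)|-2)_+\le C/m$.

**Step 3: conclusion.** Let $g_0=g-g(0)$. Then $|g_0|\le m$ on the grid, and $0\le g(0)\le d$. Since $P$ is symmetric and $\sigma=(I-P)\varphi+\lambda\varphi$,
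$$\operatorname{avg}(\sigma g)=g(0)\operatorname{avg}\sigma+\operatorname{avg}(\varphi\Delta)+\lambda\operatorname{avg}(\varphi g_0).$$
Pointwise, $\varphi\Delta\le2|\Delta|+b\,(|\varphi|-2)_+$. We use (8), take the supremum over $g$, and then take expectations:
$$\mathfrak R_{\mathcal S}(\mathcal G)\le\frac d{\sqrt n}+\frac{20m^{-1/p}}L+\frac C{mL}+\frac{Cm}{L^2}.$$
The last term is at most $C/(mL)$, because $L\ge m^2$. The first is at most $1/(mL)$, because $d\le n^{1/4}$ and $mL\le L^{3/2}\le n^{1/6}$. Finally, $1/m\le m^{-1/p}$. $\square$

## C General Attacks

### C.1 Two Volume Estimates

Fix $\delta>0$ and write $K_\delta=K+\delta Q$. For $\|u\|_*=1$, choose $e_u\in Q$ with $\langle u,e_u\rangle=1$. We use three published inequalities.

- A convex body $\Gamma$ satisfies $|\Gamma-\Gamma|\le4^d|\Gamma|$ [18].
- A symmetric convex body $H$ satisfies $|H|\,|H^\circ|\ge(c/d)^d$ [4].
- The value of a log-concave density on $\mathbb R^d$ at its mean is at least $e^{-d}$ times its supremum [8].

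Define
$$\Lambda(\xi)=\log\int_{K_\delta}e^{\langle\xi,x\rangle}dx,\qquad\psi_\xi(x)=e^{\langle\xi,x\rangle-\Lambda(\xi)}\mathbf 1_{K_\delta}(x),$$
$$E_\xi=\{x\in K_\delta:\langle\xi,x\rangle\ge h_{K_\delta}(\xi)-2d\}.$$
The density $\psi_\xi$ has mean $\nabla\Lambda(\xi)$ and covariance $\nabla^2\Lambda(\xi)$. The map $\nabla\Lambda$ is a diffeomorphism from $\mathbb R^d$ onto the interior of $K_\delta$.

If $x_0\in K_\delta$ maximizes $\langle\xi,\cdot\rangle$, then
$$t^d\int_{K_\delta}e^{t\langle\xi,x-x_0\rangle}dx=\int_{t(K_\delta-x_0)}e^{\langle\xi,x\rangle}dx$$
is nondecreasing in $t$. Its logarithmic derivative at $t=1$ gives $\langle\xi,\nabla\Lambda(\xi)\rangle\ge h_{K_\delta}(\xi)-d$. Together with Markov's inequality and the definition of $E_\xi$, this shows that
$$\nabla\Lambda(\xi)\in E_\xi,\qquad\int_{E_\xi}\psi_\xi\ge\frac12,\qquad\sup\psi_\xi\le\frac{e^{2d}}{|E_\xi|}. \tag{10}$$

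**Lemma 4.** *For $z\in K$, we have $|K_\delta\cap(2z-K_\delta)|\ge c^d\,V(\delta)|Q|$.*

*Proof.* Choose $\xi$ with $\nabla\Lambda(\xi)=z$. Since $z\in E_\xi$, the set $E_\xi$ contains $\operatorname{Cap}(\xi/\|\xi\|_*,\delta)$, or all of $K_\delta$ if $\xi=0$. Hence $|E_\xi|\ge V(\delta)|Q|$.

The density $\psi_\xi*\psi_\xi$ is log-concave, has mean $2z$, and gives mass at least $1/4$ to $2E_\xi$. By [8],
$$\frac{e^{-d}}{4\cdot2^d|E_\xi|}\le(\psi_\xi*\psi_\xi)(2z)=\psi_\xi(z)^2\,|K_\delta\cap(2z-K_\delta)|.$$
The last bound in (10) finishes the proof. $\square$

**Lemma 5.** *For $0<\lambda\le1$, we have $V(\lambda\delta)\le(C\lambda)^{d/2}V(\delta)$.*

*Proof.* Let $\Gamma=\operatorname{Cap}(u,\delta)$ have minimal volume, and let $H=\Gamma-\Gamma$. Since $\Gamma$ contains a half-ball of radius $\delta$, we have $H\supseteq\delta Q$. Put
$$\Xi=\frac{2d}\lambda\Big(\frac{2u}\delta+H^\circ\Big).$$
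Every $\xi\in\Xi$ satisfies $0<\|\xi\|_*\le6d/(\lambda\delta)$.

We first show that $E_\xi\subseteq\Gamma$ for $\xi\in\Xi$. Choose $x_0\in\Gamma$ with $\langle u,x_0\rangle=h_K(u)+\delta$. If $x\in K_\delta\setminus\Gamma$, the open segment from $x_0$ to $x$ contains a point $x'$ with $\langle u,x'\rangle=h_K(u)$. Then $x'-x_0\in H$, so
$$\langle\xi,x'-x_0\rangle\le\frac{2d}\lambda(-2+1)\le-2d.$$
Therefore $\langle\xi,x-x_0\rangle<-2d$, and $x\notin E_\xi$.

By (10), $\nabla\Lambda(\Xi)\subseteq\Gamma$. Changing variables gives $\int_\Xi\det\nabla^2\Lambda\le|\Gamma|$. By [4] and [18], $|\Xi|\ge(c/\lambda)^d/|\Gamma|$. So some $\xi\in\Xi$ has $\det\nabla^2\Lambda(\xi)\le(C\lambda)^d|\Gamma|^2$.

The entropy of $\psi_\xi$ is at least $-\log\sup\psi_\xi$, and at most that of a Gaussian with the same covariance. With (10), this gives
$$|E_\xi|\le e^{2d}(2\pi e)^{d/2}\sqrt{\det\nabla^2\Lambda(\xi)}\le(C\lambda)^{d/2}|\Gamma|.$$
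Put $u'=\xi/\|\xi\|_*$ and $\delta'=\lambda\delta/3\le2d/\|\xi\|_*$. Then $\operatorname{Cap}(u',\delta')+(\delta-\delta')e_{u'}\subseteq E_\xi$. Hence $V(\lambda\delta/3)\le(C\lambda)^{d/2}V(\delta)$. This proves the lemma for ratios up to $1/3$, and monotonicity of $V$ covers the rest. $\square$

### C.2 Proof of Theorem 5

By Lemma 1, we may replace $\widetilde{\mathcal F}$ by $\mathcal G$.

**Upper bound.** Points $x_1,\dots,x_N$ are *$t$-shattered* if there are levels $\alpha_i$ with the following property. For every $I\subseteq\{1,\dots,N\}$, some $g\in\mathcal G$ has $g(x_i)\ge\alpha_i+t$ for $i\in I$ and $g(x_i)\le\alpha_i$ for $i\notin I$. Let $\operatorname{fat}(t)$ be the largest size of a $t$-shattered subset of $Q$. Dudley's entropy bound and [19, Theorem 1.2], applied to the restriction of $\mathcal G$ to the sample, give
$$\mathfrak R_{\mathcal S}(\mathcal G)\le\frac C{\sqrt n}\int_0^\infty\sqrt{\min\{n,\operatorname{fat}(t)\}}\,dt. \tag{11}$$
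Since $|g|\le2$ on $Q$, only $t\le4$ contributes.

Take a $t$-shattered set, ordered so that $\alpha_1\le\dots\le\alpha_N$, and put $\delta=t/4$. The choice $I=\{i\}$ gives $f\in\mathcal F$ and $z_i\in K$ such that $f(x_i+z_i)\ge\alpha_i+t$, while $f\le\alpha_i$ on $x_j+K$ for all $j<i$. Since $f$ is 1-Lipschitz,
$$x_i+z_i-x_j\notin K_\delta\qquad(j<i). \tag{12}$$
Consider the sets
$$M_i=\big(x_i+\tfrac12K_\delta\big)\cap\big(x_i+z_i-\tfrac12K_\delta\big)\subseteq2Q.$$
If $w\in M_i\cap M_j$ with $j<i$, then $(x_i+z_i-w)+(w-x_j)\in K_\delta$, contradicting (12). So the $M_i$ are disjoint. By Lemma 4, each has volume at least $(c/2)^dV(\delta)|Q|$. Hence $\operatorname{fat}(t)\le C^d/V(t/4)$.

By Lemma 5, there is a universal $C_1\ge4$ such that $\operatorname{fat}(t)\le n(C_1\delta_n/t)^{d/2}$ for all $t\ge C_1\delta_n$. Since $d\ge5$, the integral in (11) is at most
$$\sqrt n\,C_1\delta_n\Big(1+\frac1{d/4-1}\Big)\le5C_1\sqrt n\,\delta_n.$$

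**Lower bound.** Put $\delta=\lambda\delta_n$, where $\lambda$ is a small universal constant. Let $\Gamma=\operatorname{Cap}(u,\delta)$ have minimal volume, let $H=\Gamma-\Gamma\supseteq\delta Q$, and let $z\in K$ maximize $\langle u,\cdot\rangle$.

Take a maximal family of points $x_i\in Q$ for which the sets $x_i+2H$ are disjoint. The sets $x_i+4H$ then cover $Q$. By [18], the family has at least $16^{-d}/V(\delta)$ members. By Lemma 5, this is at least $2n$ if $\lambda$ is small enough. Put $t_i=x_i+z$, and keep $n$ indices for which $0\notin t_i+2H$.

The function $b_i(x)=(\delta-\operatorname{dist}(x-t_i,H))_+$ is 1-Lipschitz, equals $\delta$ on $t_i+H$, and vanishes outside $t_i+2H$. Given $\sigma$, define
$$f(x)=\tfrac12\langle u,x\rangle+\tfrac12\max_{i:\sigma_i=1}b_i(x),$$
where an empty maximum is $0$. Then $f\in\mathcal F$.

Write a point of $x_i+K$ as $t_i+w$ with $w\in K-z$, so that $\langle u,w\rangle\le0$. We compare $f(t_i+w)$ with $f(t_i)$.

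- If $\langle u,w\rangle\ge-\delta$, then $z+w+\delta e_u$ and $z+\delta e_u$ both lie in $\Gamma$. So $w\in H$, and the second term of $f$ is unchanged.
- If $\langle u,w\rangle<-\delta$, the first term falls by more than $\delta/2$, and the second rises by at most $\delta/2$.

In both cases $f(t_i+w)\le f(t_i)$. Therefore
$$\max_{x_i+K}f=\tfrac12\langle u,t_i\rangle+\tfrac\delta2\,\mathbf 1(\sigma_i=1),$$
which gives $\mathfrak R_{\mathcal S}(\mathcal G)\ge\delta/4$. $\square$

### C.3 Proof of Theorem 4

If (2) holds, then $(f+\langle u,\cdot\rangle)/(1+\|u\|_*)\in\mathcal M_z$ for every $f\in\mathcal F$. Lemma 1 gives the first claim.

Now suppose that $K$ has no vertex. Dilating $K$ and the sample together does not change the ratio of the complexities, so we may assume $K\subseteq Q$. Fix $u$ with $\|u\|_*=1$, and let $z\in K$ maximize $\langle u,\cdot\rangle$. The convex sets
$$\delta^{-1}(\operatorname{Cap}(u,\delta)-z)=\{x\in\delta^{-1}(K-z)+Q:\langle u,x\rangle\ge0\}$$
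increase as $\delta\downarrow0$.

Suppose that their volumes stay bounded. Their union is then convex, with nonempty interior and finite volume, so it lies in $RQ$ for some $R$. It contains $tw+e_u$ whenever $w\in K-z$, $t>0$ and $t\langle u,w\rangle\ge-1$. This forces $\|w\|\le-(R+1)\langle u,w\rangle$ for all $w\in K-z$. So $z$ is a vertex, a contradiction.

Thus $\delta^{-d}|\operatorname{Cap}(u,\delta)|$ increases to infinity for every $u$. These functions are continuous in $u$, so compactness gives $V(\delta)/\delta^d\to\infty$. Hence $\delta_n=o(n^{-1/d})$.

Theorem 5 with perturbation set $\{0\}$ provides samples with $\mathfrak R_{\mathcal S}(\mathcal F)\ge cn^{-1/d}$. On the same samples, Theorem 5 with $K$ gives $\mathfrak R_{\mathcal S}(\widetilde{\mathcal F})=o(n^{-1/d})$. $\square$

### C.4 Proof of Corollary 1

Both parts use the inclusion
$$\operatorname{Cap}(u,\delta)\subseteq\{x\in K:\langle u,x\rangle\ge h_K(u)-\delta\}+\delta Q. \tag{13}$$

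(1) Constants in this part may depend on $d,r,\epsilon$ and the norm. It suffices to show that $V(\delta)$ is of order $\delta^{1+(d-1)/\beta}$ for $\delta\le1$.

Let $z\in K$ maximize $\langle u,\cdot\rangle$, and let $\langle u,w\rangle=0$. Then $\|z-w\|_r\ge\epsilon$. Uniform smoothness of $\ell_r$ [13, §1.e] gives
$$\|z+w\|_r+\|z-w\|_r\le2\epsilon+C\|w\|_r^\beta.$$
Hence $z+w\in K+\frac\delta2Q$ whenever $\|w\|_r\le c\delta^{1/\beta}$. Adding the segment $[0,\delta/2]\,e_u$ produces a cylinder of the required volume inside every cap.

For the matching upper bound, take $u$ along the first coordinate axis if $r\le2$. If $r\ge2$, take $u$ along $(1,\dots,1)$, where $\partial K$ has positive curvature. In both cases, the right side of (13) lies within $C\delta$ of the supporting hyperplane and within $C\delta^{1/\beta}$ of $z$.

(2) Take $u=d^{-1/p}(1,\dots,1)$. Since $Q\subseteq d^{1/p}B_1$, (13) places the cap inside a translate of $2\delta d^{1/p}B_1$. Also $Q\supseteq d^{-1/q}B_\infty$. Therefore
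$$\tfrac12\delta^d\le V(\delta)\le\frac{(2\delta d)^d}{d!}\le(2e\delta)^d,$$
so $\delta_n$ is of order $n^{-1/d}$, with universal constants. $\square$
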